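\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\off}{\operatorname{off}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}

\begin{document}

\title{A short proof that almost-commuting self-adjoint matrices are almost
jointly diagonalizable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glashoff and Bronstein bounded the joint diagonalization error of two
self-adjoint $n\times n$ matrices of unit Frobenius norm, from both sides, in
terms of their commutator. We prove their theorem in a few lines from the Schur
decomposition. A separate elementary argument shows that, without any
normalization, the least squared off-diagonal error over complex unitary changes
of basis is at most $10\sqrt n$ times the Frobenius norm of the commutator.
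\end{abstract}

\section{Introduction}

Two commuting self-adjoint matrices have a common orthonormal eigenbasis, and it
is natural to ask how much of this survives when their commutator is merely
small. Glashoff and Bronstein \cite{GB} gave an answer for pairs of unit
Frobenius norm. Their upper bound on the diagonalization error rests on the deep
theorem of Lin \cite{Lin}, and their lower bound on the B\"ottcher--Wenzel
inequality \cite{BW}.

As noted in \cite{GB}, Lin's theorem can be replaced by its elementary
Hilbert--Schmidt analogs, due to Glebsky \cite{Gl} and to Filonov and
Kachkovskiy \cite{FK}; these were recently sharpened by Bansil and Kachkovskiy
\cite{BK}. This is the simplest earlier route that we know. It requires cutting
the spectrum of one matrix into clusters at carefully selected points, building
a commuting pair from the clusters, and estimating and balancing the resulting
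errors.

In this paper, we show that none of these steps is needed: \emph{any unitary
matrix that triangularizes $A+iB$ satisfies the required upper bound}. The
calculation is a single display, and goes back to Henrici \cite{He}. It produces
the factor $n^{3/2}$, whereas the theorem allows only $n$. Our observation is
that the normalization bounds the error by $2$, and that a geometric mean of the
two estimates has exactly the required form.

Glashoff and Bronstein also state a variant of their upper bound for the
operator norm. We obtain it from a stronger inequality, proved by splitting off
one eigenvector at a time. For pairs of complex self-adjoint matrices, this
inequality gives the Hilbert--Schmidt analog of Lin's theorem with the optimal
exponent $1/2$, which appears to be new.

\section{Background}

Matrices are complex unless stated otherwise. We write $\fn{\cdot}$ for the
Frobenius norm, $\|\cdot\|_2$ for the operator norm, $\|\cdot\|$ for the
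Euclidean norm of a vector, and $[A,B]=AB-BA$. Put
$\off(S)=\sum_{k\ne l}|s_{kl}|^2$. The \emph{joint diagonalization error} of
self-adjoint $n\times n$ matrices $A,B$ is
\[
J(A,B)=\min_{U^*U=I}\big(\off(U^*AU)+\off(U^*BU)\big).
\]

It is standard to combine such a pair into one matrix $S=A+iB$. The
parallelogram law gives $|s_{kl}|^2+|s_{lk}|^2=2|a_{kl}|^2+2|b_{kl}|^2$, so
$\off(S)=\off(A)+\off(B)$ in every orthonormal basis. From this, and by
expanding the commutator, we get
\begin{equation}\label{eq:S}
J(A,B)=\min_{U^*U=I}\off(U^*SU),\qquad [S,S^*]=-2i[A,B].
\end{equation}

The following is the main theorem of \cite{GB} (Theorem 2.1 there), with
explicit functions that are independent of $n$ and tend to $0$ as $x\to0$.

\begin{theo}[\bf main theorem]\label{th:main}
Let $\epsilon_1(x)=x^2/4$ and $\epsilon_2(x)=(2x^2)^{1/3}$. For every $n$ and
all self-adjoint $n\times n$ matrices $A,B$ with $\fn A=\fn B=1$,
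\[
\epsilon_1(\fn{[A,B]})\le J(A,B)\le n\,\epsilon_2(\fn{[A,B]}).
\]
\end{theo}

Sections 3 and 4 prove the two inequalities. Section 5 treats arbitrary
self-adjoint pairs and is not used in the proof of the main theorem.

\section{Lower bound}

\begin{theo}[\bf lower bound]\label{th:lower}
If $A,B$ are self-adjoint and $\fn A=\fn B=1$, then
$\fn{[A,B]}^2\le 4J(A,B)$.
\end{theo}

\begin{proof}
Let $H$ be self-adjoint with eigenvalues $\lambda_k$. Writing any matrix $Z$ in
an orthonormal eigenbasis of $H$, we have
\begin{equation}\label{eq:comm}
\fn{[H,Z]}^2=\sum_{k\ne l}(\lambda_k-\lambda_l)^2|z_{kl}|^2\le 2\fn H^2\fn Z^2,
\end{equation}
since $(\lambda_k-\lambda_l)^2\le2(\lambda_k^2+\lambda_l^2)$. Now work in a
basis attaining $J(A,B)$, and let $X,Y$ be the off-diagonal parts of $A,B$. The
diagonal matrices $A-X$ and $B-Y$ commute, so $[A,B]=[A,Y]-[B-Y,X]$. Since
$\fn{B-Y}\le1$, inequality \eqref{eq:comm} gives
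\[
\fn{[A,B]}^2\le2(\fn Y+\fn X)^2\le4(\fn X^2+\fn Y^2)=4J(A,B).\qedhere
\]
\end{proof}

\begin{remark}
The splitting of the commutator is taken from \cite{GB}. We have only replaced
the general B\"ottcher--Wenzel inequality by its familiar easy case
\eqref{eq:comm}. The constant is best possible, as observed in \cite{GB}. To see
this, take
\[
A=\frac1{\sqrt2}\begin{pmatrix}c&s\\ s&-c\end{pmatrix},\qquad
B=\frac1{\sqrt2}\begin{pmatrix}c&-s\\ -s&-c\end{pmatrix},\qquad c^2+s^2=1,
\]
padded with zeros if $n>2$. Then $\fn{[A,B]}^2=8c^2s^2$ and $J(A,B)\le2s^2$; now
let $s\to0$.
\end{remark}

\section{Upper bound}

\begin{theo}[\bf upper bound]\label{th:upper}
If $A,B$ are self-adjoint $n\times n$ matrices and $\fn A=\fn B=1$, then
$J(A,B)^3\le 2n^3\fn{[A,B]}^2$.
\end{theo}

\begin{proof}
By Schur's theorem, there is a unitary $U$ such that $T=U^*(A+iB)U$ is upper
triangular. The matrix $C=[T,T^*]$ has diagonal entries
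$c_{kk}=\sum_l(|t_{kl}|^2-|t_{lk}|^2)$. By \eqref{eq:S} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:henrici}
\begin{split}
J(A,B)\le\sum_{k<l}(l-k)|t_{kl}|^2&=\sum_{k=1}^n\Big(\frac n2-k\Big)c_{kk}\\
&\le\frac{n^{3/2}}2\fn C=n^{3/2}\fn{[A,B]}.
\end{split}
\end{equation}
Also $J(A,B)\le\fn A^2+\fn B^2=2$. Hence
\[
J(A,B)^3\le2J(A,B)^2\le2n^3\fn{[A,B]}^2.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The calculation
\eqref{eq:henrici} is Henrici's estimate for the departure from normality
\cite{He}, with a cruder constant.

\begin{remark}
For real symmetric $A,B$, one may prefer to allow only real orthogonal $U$ in
the definition of $J$. The main theorem remains true, with a non-explicit
$\epsilon_2$. The lower bound persists because $J$ can only increase. Let
$\epsilon_2(x)$ be the supremum of $J(A,B)/n$ over all $n$ and all normalized
real symmetric pairs with $\fn{[A,B]}\le x$. If $\epsilon_2(x)\not\to0$, some
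sequence of pairs has commutators tending to $0$ and $J\ge\gamma n$, with a
fixed $\gamma>0$. Since $J\le2$, the dimensions are bounded, so a subsequence of
constant dimension converges to a commuting pair. Using an orthogonal
diagonalizer of that pair shows that $J\to0$ along the subsequence, a
contradiction. (In fixed dimension this compactness argument is classical; see
\cite{BH}.)
\end{remark}

\section{Upper bound without normalization}

Theorem 4.1 of \cite{GB} states that self-adjoint matrices with
$\|A\|_2,\|B\|_2\le1$ and $\|[A,B]\|_2\le\delta$ satisfy
$J(A,B)\le n\hat\epsilon(\delta)$, where $\hat\epsilon(\delta)\to0$ as
$\delta\to0$. The argument of Section 4 does not cover this variant, since the
bound $J\le2$ is no longer available. The next theorem gives it with
$\hat\epsilon(\delta)=10\delta$.

\begin{theo}\label{th:sharp}
For all self-adjoint $n\times n$ matrices $A,B$, with $J$ defined by complex
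unitary matrices as in Section 2,
\[
J(A,B)\le10\sqrt n\,\fn{[A,B]}\le10\,n\,\|[A,B]\|_2 .
\]
\end{theo}

We follow the usual inductive proof of Schur's theorem, but take each
eigenvector from a nearby matrix that minimizes a penalized distance. Fix $h>0$,
and for square matrices define
\begin{align*}
q(N)&=\tfrac12\fn{[N,N^*]}^2=\fn{N^*N}^2-\fn{N^2}^2,\\
E(S)&=\min_N\big(\fn{S-N}^2+q(N)/h\big),\\
d(S)&=\min_{U^*U=I}\off(U^*SU).
\end{align*}
The two expressions for $q$ agree by cyclicity of the trace. The minimum in $E$
is attained because $q$ is continuous and nonnegative. A penalty of this kind
was used for numerical purposes in \cite{BGL}. We need one property of its
minimizers.\footnote{The rank-one perturbation in the proof was suggested by the
off-diagonal instability of brane--antibrane pairs in the matrix models of
physics. No result from that theory is used.}

\begin{lem}\label{lem:var}
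If a singular matrix $N$ attains $E(S)$, then for every vector $x$,
\[
\|N^*x\|^2\le2\|Nx\|^2+h\|x\|^2 .
\]
\end{lem}

\begin{proof}
We may assume $\|x\|=1$. Choose a unit vector $v$ with $N^*v=0$, and put $w=Nx$,
so that $w\perp v$. For real $t$, the matrix $N_t=N+tvx^*$ satisfies
\[
[N_t,N_t^*]=[N,N^*]+t(wv^*+vw^*)+t^2(vv^*-xx^*).
\]
The polynomial $h\fn{S-N_t}^2+q(N_t)$ has a minimum at $t=0$, so its coefficient
of $t^2$ is nonnegative:
\begin{align*}
0&\le h+\|w\|^2+v^*[N,N^*]v-x^*[N,N^*]x\\
&=h+2\|Nx\|^2-\|Nv\|^2-\|N^*x\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We show by induction that every $n\times n$ matrix $S$ satisfies
\begin{equation}\label{eq:ind}
d(S)\le2E(S)+6nh .
\end{equation}
For $n=1$ the left side is zero. Let $n\ge2$, and let $N$ attain $E(S)$.
Subtracting the same scalar matrix from $S$ and $N$, or conjugating both by the
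same unitary, changes none of $d(S)$, $E(S)$, $q(N)$, $\fn{S-N}$. Since $N$ has
an eigenvector, we may therefore assume that
\[
N=\begin{pmatrix}0&r^*\\0&M\end{pmatrix},\qquad
S=\begin{pmatrix}\alpha&y^*\\ z&S'\end{pmatrix},
\]
with $M,S'$ of size $n-1$. Lemma~\ref{lem:var}, applied to $x=(1,0)$ and to
$x=(0,r)$, gives
\[
\|r\|^2\le h,\qquad \|M^*r\|^2\le2\|r\|^4+2\|Mr\|^2+h\|r\|^2 .
\]
We have $N^*N=0\oplus(rr^*+M^*M)$ and $\fn{N^2}^2=\|M^*r\|^2+\fn{M^2}^2$, so
\[
q(M)-q(N)=\|M^*r\|^2-2\|Mr\|^2-\|r\|^4\le\|r\|^4+h\|r\|^2\le2h^2 .
\]
Using $M$ as a candidate in the minimum $E(S')$, we obtain
\[
E(S')+\|y-r\|^2+\|z\|^2\le E(S)+2h .
\]
Conjugating $S$ by a unitary of the form $1\oplus U'$ preserves $\|y\|$ and
$\|z\|$. Moreover, $\|y\|^2\le2\|y-r\|^2+2h$. Thus, by the induction hypothesis,
\begin{align*}
d(S)&\le d(S')+\|y\|^2+\|z\|^2\\
&\le2E(S')+6(n-1)h+2\|y-r\|^2+2h+\|z\|^2\le2E(S)+6nh,
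\end{align*}
which is \eqref{eq:ind}.

Finally, let $S=A+iB$. Since $E(S)\le q(S)/h$, relations \eqref{eq:S} and
\eqref{eq:ind} give $J(A,B)\le4\fn{[A,B]}^2/h+6nh$. The infimum of the right
side over $h>0$ is $\sqrt{96n}\,\fn{[A,B]}$, which proves the first inequality
of the theorem. The second follows from $\fn{\cdot}\le\sqrt n\,\|\cdot\|_2$.
\end{proof}

\begin{remark}\label{rem:example}
In every even dimension, Theorem~\ref{th:sharp} is sharp up to the constant. For
$t>0$, let
\[
A=t\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad
B=t\begin{pmatrix}0&I\\ I&0\end{pmatrix},
\]
with blocks of size $n/2$. Every unit vector $u=(u_1,u_2)$ satisfies
\[
(u^*Au)^2+(u^*Bu)^2\le
t^2\big((\|u_1\|^2-\|u_2\|^2)^2+4\|u_1\|^2\|u_2\|^2\big)=t^2 .
\]
Summing over an orthonormal basis gives
$J(A,B)\ge2nt^2-nt^2=\frac12\sqrt n\,\fn{[A,B]}$. The choice $t=n^{-1/2}$ also
shows that the upper bound in the main theorem needs some factor growing
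with~$n$.
\end{remark}

\begin{remark}
Put $\|\cdot\|_{\tr}=n^{-1/2}\fn{\cdot}$, and let $A',B'$ be the diagonal parts
of $A,B$ in a basis attaining $J(A,B)$. They are self-adjoint and commute, and
Theorem~\ref{th:sharp} reads
\[
\big(\|A-A'\|_{\tr}^2+\|B-B'\|_{\tr}^2\big)^{1/2}
\le\sqrt{10}\,\|[A,B]\|_{\tr}^{1/2}.
\]
No commuting self-adjoint pair is closer, as one sees in its common eigenbasis
(cf.\ \cite[Theorem 2.3]{BGL}). Letting $t\to0$ in Remark~\ref{rem:example}
therefore shows that the exponent $1/2$ is optimal.

For self-adjoint contractions, the exponents in \cite{Gl}, \cite{FK} and
\cite{BK} are $1/6$, $1/4$ and $1/3$. Those constructions also achieve
$[A,A']=0$, which we do not claim; under that constraint $1/3$ is optimal
\cite{BK}. The weaker estimate $J(A,B)\le Kn\|[A,B]\|_2$, with an absolute
constant $K$, also follows from the quantitative form of Lin's theorem due to
Kachkovskiy and Safarov \cite{KS}.
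\end{remark}

\end{document}
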